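# Exact Error Bounds for Perceptrons with Weights on a Uniform Grid

Claude

*Autonomous unpublished manuscript*

We determine the accuracy of perceptrons with a spline activation function of degree $\nu$ whose $n$ inner parameter vectors form a uniform grid. For every sufficiently smooth nonpolynomial function of $d$ variables, the uniform error has the exact order $n^{-(\nu+1)/(d+1)}$. This error is concentrated near rational points: outside a set of small measure $\eta$, the exact order is $(n^{1/(d+1)}+\eta n)^{-\nu-1}$. On most of the domain, a linear method on the fixed grid thus attains the dimension-independent rate $n^{-\nu-1}$, which no choice of parameters can improve. For functions having an integral representation with a density in $L^p$, we find the exact exponent of convergence in $W^{m,r}(\Omega)$ for all $p$ and $r$.

*Key Words:* neural networks; error bounds; saturation; Diophantine approximation.

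## 1. INTRODUCTION

This paper concerns approximation on a bounded domain $\Omega\subset\mathbb R^d$, $d\ge2$, by networks

$$g(x)=\sum_{j=1}^n c_j\,\sigma(a_j^Tx+b_j),\tag{1}$$

where the knots $t_j=(a_j,b_j)$ fill a uniform grid in a bounded box $P\subset\mathbb R^{d+1}$ and only the $c_j\in\mathbb R$ may be chosen. We write $\tilde x=(x,1)$, so that $a^Tx+b=t^T\tilde x$.

Burger and Neubauer [3] used such networks for functions of the form

$$f(x)=Kh(x):=\int_Ph(t)\,\sigma(t^T\tilde x)\,dt.\tag{2}$$

Their rates on the grid lack the factor $n^{-1/2}$ that they obtain with knots adapted to $f$, and they attribute this to the knots being fixed [3, Remark 2.1]. Later improvements use other knots. We ask instead what the grid itself achieves. The same question arises when inner parameters are stored in fixed-point arithmetic.

Our activation functions are splines

$$\sigma(u)=\sum_{z\in Z}\sum_{j=\kappa}^{\nu}\sigma_{z,j}(u-z)_+^j,\qquad Z\subset\mathbb Z\text{ finite},\quad 1\le\kappa\le\nu.\tag{3}$$

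Let $J$ be the set of exponents that occur with a nonzero coefficient, and assume $\kappa,\nu\in J$. This covers the sigmoidal functions of [3, Section 3] and the ReLU powers $u_+^\nu$. As in [3], the points $(0,z)$, $z\in Z$, are interior to $P$. We study the spaces

$$V_N:=\operatorname{span}\{\sigma(t^T\tilde x):t\in P\cap N^{-1}\mathbb Z^{d+1}\}\tag{4}$$

of functions on $\Omega$. The number of knots is $n\asymp N^{d+1}$.

For free knots and $\sigma(u)=u_+^\nu$, Siegel and Xu [17], following Makovoz [12], proved the rate $n^{-1/2-(2\nu+1)/(2d)}$ in $L^2(\Omega)$ for $h\in L^1$. For very smooth functions, free knots give the limiting order $n^{-\nu-1}$ [16]. Well-distributed fixed knots were studied by Petrushev [14], and partly random knots for $L^p$ densities by He and Tian [8].

The closest results concern arbitrary fixed knots, normalized to lie on the sphere $S^d$. Liu, Mao, and Xu [10] bound the $L^2$ error for $h\in L^2$ by a multiple of $\delta^{\nu+(d+1)/2}$, where $\delta$ is the fill distance. A lower bound $n^{-1/2}\underline\delta^{\,\nu+1/2}$ in terms of the antipodal separation $\underline\delta$ is given in [11, 13]. These bounds match for antipodally quasi-uniform knots. For the grid, however, $\delta\asymp N^{-1}$ and $\underline\delta=\mathcal O(N^{-2})$, even after repeated hyperplanes are removed. For smooth functions they leave the order between $N^{-\nu-(d+1)/2}$ and, at best, $N^{-2\nu-(d+3)/2}$. We shall see that it is $N^{-\nu-1-d/2}$.

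In Section 2 we determine the order of the whole distribution of the error for smooth functions. This yields the saturation order in every $L^r(\Omega)$ and a sharp rate almost everywhere. Section 3 treats condition (2) with $h\in L^p(P)$, and Section 4 returns to the examples of [3].

Throughout, $N$ is sufficiently large. Constants, including those in $\lesssim$ and $\asymp$, may depend on $\sigma$, $P$, $\Omega$, the exponents, and in Section 2 on $f$. They do not depend on $N$.

## 2. ERROR BOUNDS FOR SMOOTH FUNCTIONS

We first compare $V_N$ with spaces of truncated powers. Put $\rho_{v,j}(x):=(v^T\tilde x)_+^j$, where $u_+^0$ is the Heaviside function. Let $\Pi_j$ denote the polynomials of degree at most $j$.

LEMMA 2.1. *There are $c_0>0$ and $C_0\ge1$ such that the following hold.*

(i) *$V_N$ contains $\Pi_\nu$ and all $\rho_{v,j}$ with $j\in J$, $v\in\mathbb Z^{d+1}$, $|v|\le c_0N$.*

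(ii) *The elements of $V_N$ and their derivatives up to order $\kappa$ belong to*
$$W_N:=\operatorname{span}\{\rho_{v,j}:v\in\mathbb Z^{d+1},\ 0<|v|\le C_0N,\ 0\le j\le\nu\}.$$

(iii) *If $g\in W_N$, $q\in\mathbb N$, $x_0\in q^{-1}\mathbb Z^d$, and $|\omega|=1$, then $g(x_0+\varrho\omega)$ is a polynomial of degree at most $\nu$ in $\varrho$ for $0<\varrho<(C_0qN)^{-1}$.*

*Proof.* Assertion (ii) follows from (3). For (iii), note that $v^T\tilde x_0$ is either zero or at least $1/q$ in modulus. Hence $v^T\tilde x$ has constant sign on the segment.

For (i), choose $c_0$ so small that $|t|\le\nu c_0$ implies $(0,z)+t\in P$ for all $z\in Z$ and $|t^T\tilde x|<1$ on $\Omega$. For such $t$,

$$\sigma(z+t^T\tilde x)=\sum_{z'<z}\sum_j\sigma_{z',j}(t^T\tilde x+z-z')^j+\sum_j\sigma_{z,j}(t^T\tilde x)_+^j.\tag{5}$$

If $V_N$ contains all $\rho_{v,j}$ with $|v|\le c_0N$ for some $j$, it contains the powers $(v^T\tilde x)^j=\rho_{v,j}+(-1)^j\rho_{-v,j}$, and therefore $\Pi_j$. We proceed through $Z$ in increasing order. By induction, the double sum in (5) belongs to $V_N$. Taking $t=lv/N$, $l=1,\dots,\nu$, and inverting the matrix $(l^j)_{l,j=1}^\nu$ gives $\sigma_{z,j}\rho_{v,j}\in V_N$. ∎

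Let $\|y\|$ be the Euclidean distance from $y$ to $\mathbb Z^d$. The next theorem bounds the error at $x$ by the quality of the rational approximations to $x$.

THEOREM 2.1. *Let $f\in C^s(\mathbb R^d)$ have compact support, where $s>(d+1)(\nu+1)$ is an integer, and fix $\beta$ with $d<\beta<s/(\nu+1)-1$. There are $f_N\in V_N$, depending linearly on $f$, such that uniformly for $x\in\Omega$,*

$$|f(x)-f_N(x)|\lesssim\big(N\Delta_N(x)\big)^{-\nu-1},\qquad\Delta_N(x):=\min_{q\in\mathbb N}q\,(1+N\|qx\|)^\beta.\tag{6}$$

*Proof.* Write $e(u)=e^{2\pi iu}$ and $\hat f(\xi)=\int f(x)e(-\xi^Tx)\,dx$. For $0<\tau\le N/2$ consider the exponential spline (cf. [15])

$$S_\tau(u):=\sum_{q\in\mathbb Z}\Big(\frac{\tau}{\tau+qN}\Big)^{\nu+1}e((\tau+qN)u).$$

Its derivative of order $\nu+1$ is a multiple of $e(\tau u)\sum_qe(qNu)$, a measure on $N^{-1}\mathbb Z$. Thus $S_\tau$ is a spline of degree $\nu$ with simple knots in $N^{-1}\mathbb Z$. By Lemma 2.1(i), there is $c_1>0$ such that the real and imaginary parts of $S_\tau(a^Tx)$ belong to $V_N$ whenever $a\in N^{-1}\mathbb Z^d$ and $|a|\le c_1$.

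Choose a smooth radial $\chi\ge0$, supported in $c_1/2\le|a|\le c_1$, with $\int_0^\infty\chi(\xi/\tau)\,d\tau/\tau=1$ for $\xi\ne0$. Define $F_\tau$ by $\hat F_\tau=\chi(\cdot/\tau)\hat f$, so that $f=\int_0^\infty F_\tau\,d\tau/\tau$. We set

$$f_N(x):=\Re\int_0^{N/2}\tau^{d-1}N^{-d}\sum_{a\in N^{-1}\mathbb Z^d}\chi(a)\hat f(\tau a)S_\tau(a^Tx)\,d\tau.$$

Then $f_N\in V_N$. Poisson summation in $a$ and the substitution $\xi=\tau a$ give

$$f_N(x)=\sum_{q\in\mathbb Z}\sum_{\ell\in\mathbb Z^d}\int_0^{N/2}\Big(\frac{\tau}{\tau+qN}\Big)^{\nu+1}F_\tau\Big(x+\frac N\tau(qx-\ell)\Big)\frac{d\tau}\tau.\tag{7}$$

Absolute convergence follows from the estimates below.

We have $F_\tau=f*\tau^d\check\chi(\tau\,\cdot)$. Since $\chi$ vanishes near zero, $\check\chi$ is a sum of derivatives of order $s$ of Schwartz functions. For $\tau\ge1$ we move these derivatives onto $f$, and for $\tau\le1$ we estimate directly. As $f$ has compact support, this yields

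$$|F_\tau(x+y/\tau)|\lesssim\min(\tau^d,\tau^{-s})\Big(1+\frac{|y|}{1+\tau}\Big)^{-s-1},\qquad x\in\Omega,\ y\in\mathbb R^d.\tag{8}$$

Hence the term $q=0$, $\ell=0$ in (7) is $f(x)+\mathcal O(N^{-s})$. The other terms with $q=0$ contribute at most a multiple of

$$\int_0^{N/2}\min(\tau^d,\tau^{-s})\Big(\frac{1+\tau}N\Big)^{s+1}\frac{d\tau}\tau\lesssim N^{-s}.$$

Let $q\ne0$ and $M:=s-\nu-1$. We have $|\tau+qN|\ge|q|N/2$. Since $N/(1+\tau)\ge1$, the sum over $\ell$ of the bounds (8) is at most a multiple of its largest term. The contribution of $q$ is therefore at most a multiple of

$$(|q|N)^{-\nu-1}\int_0^\infty\tau^{\nu+1}\min(\tau^d,\tau^{-s})\Big(1+\frac{N\|qx\|}{1+\tau}\Big)^{-s-1}\frac{d\tau}\tau.$$

The integral is $\mathcal O((1+N\|qx\|)^{-M})$. Absorbing $N^{-s}$ into the term $q=1$, we obtain

$$|f(x)-f_N(x)|\lesssim N^{-\nu-1}\sum_{q\ge1}q^{-\nu-1}(1+N\|qx\|)^{-M}.\tag{9}$$

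Let $\mathcal Q_i$, $i\ge0$, be the set of $q\ge1$ with $2^i\le1+N\|qx\|<2^{i+1}$. If $q'$ is an element of $\mathcal Q_i$, or a positive difference of two elements, then $1+N\|q'x\|\le2^{i+2}$. Thus $q'\ge2^{-(i+2)\beta}\Delta_N(x)$, and the $l$th element of $\mathcal Q_i$ is at least $l$ times this number. The sum in (9) is consequently bounded by a multiple of

$$\Delta_N(x)^{-\nu-1}\sum_{i\ge0}2^{i(\beta(\nu+1)-M)}.$$

This series converges by the choice of $\beta$. ∎

To measure the error outside an exceptional set of measure $\eta$, we use the decreasing rearrangement

$$F^*(\eta):=\inf\{\lambda\ge0:|\{x\in\Omega:|F(x)|>\lambda\}|\le\eta\}.$$

Our main result says that $f_N$ is of best possible order for all small $\eta$ simultaneously.

THEOREM 2.2. *Let $f$ and $f_N$ be as in Theorem 2.1, and suppose that $f|_\Omega\notin\Pi_\nu$. There is $\eta_0>0$ such that, uniformly for $0\le\eta\le\eta_0$,*

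$$(f-f_N)^*(\eta)\asymp\inf_{g\in V_N}(f-g)^*(\eta)\asymp(N+\eta n)^{-\nu-1}.\tag{10}$$

*Moreover,*

$$\inf_{g\in V_N}\|f-g\|_{L^r(\Omega)}\asymp\begin{cases}N^{-\nu-1-d/r},&\frac1{\nu+1}<r\le\infty,\\[2pt] (n^{-1}\log n)^{\nu+1},&r=\frac1{\nu+1},\\[2pt] n^{-\nu-1},&0<r<\frac1{\nu+1}.\end{cases}\tag{11}$$

*Proof.* Multiplication by $q\in\mathbb N$ preserves Lebesgue measure on the torus, so

$$|\{x\in\Omega:\|qx\|\le\varepsilon\}|\lesssim\varepsilon^d\tag{12}$$

uniformly in $q$ and $\varepsilon$. Since $\beta>d$, it follows that

$$|\{x\in\Omega:\Delta_N(x)\le\Lambda\}|\lesssim N^{-d}\sum_{q\le\Lambda}(\Lambda/q)^{d/\beta}\lesssim\Lambda N^{-d}.$$

Also $\Delta_N\ge1$. Thus $\Delta_N\gtrsim1+\eta N^d$ outside a set of measure at most $\eta$, and (6) gives the upper bound in (10) for all $\eta$.

For the lower bound, choose a ball $B$ whose concentric double $2B$ lies in $\Omega$, and an open set of unit vectors $\omega$, such that $|\partial_\omega^{\nu+1}f|\gtrsim1$ on $2B$ for these $\omega$. If a real function $F$ satisfies $|F^{(\nu+1)}|\gtrsim1$ on an interval, then on that interval

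$$|\{u:|F(u)|\le\lambda\}|\lesssim\lambda^{1/(\nu+1)}.\tag{13}$$

Indeed, a set of measure $l$ contains $\nu+2$ points at mutual distances at least $l/(2\nu+4)$, and their divided difference gives $1\lesssim\lambda l^{-\nu-1}$.

Let $g\in V_N$, $x_0\in q^{-1}\mathbb Z^d$, $\varepsilon\le(C_0qN)^{-1}$, and $B(x_0,\varepsilon)\subset2B$. By Lemma 2.1(iii), we may apply (13) to $f-g$ on each radius in one of the chosen directions. For a small constant $c>0$, it shows that $|f-g|>c\varepsilon^{\nu+1}$ on at least half of that radius. Polar coordinates give

$$|\{x\in B(x_0,\varepsilon):|f(x)-g(x)|>c\varepsilon^{\nu+1}\}|\gtrsim\varepsilon^d.\tag{14}$$

We now find many disjoint balls of this kind. Let $Q_0\le Q\le N^d$, where $Q_0$ is a large constant. By Dirichlet's theorem, every $x$ admits $q\le Q$ with $\|qx\|\le\sqrt d\,Q^{-1/d}$. By (12), the points that admit such a $q\le c_2Q$ have measure at most $|B|/2$ if $c_2$ is small. Hence half of $B$ lies within distance $\varrho:=C_1Q^{-1-1/d}$ of rational points in $\frac32B$ with denominators at most $Q$. We may assume $C_1\ge2$.

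A maximal $\varrho$-separated family of these points has $\gtrsim\varrho^{-d}\asymp Q^{d+1}$ members. The balls of radius $\varepsilon=(C_0QN)^{-1}\le\varrho/2$ around them are disjoint and lie in $2B$. By (14), $|f-g|\gtrsim(QN)^{-\nu-1}$ on a set of measure at least $c_3QN^{-d}$. The choice $Q=Q_0+\eta N^d/c_3$ proves the lower bound for $\eta\le\eta_0:=c_3/2$.

Finally, (11) follows from $\|F\|_{L^r}^r=\int_0^{|\Omega|}F^*(\eta)^r\,d\eta$ and $\|F\|_{L^\infty}=F^*(0)$. ∎

The exceptional sets move with $N$. At a fixed point this costs a logarithmic factor.

THEOREM 2.3. *Let $f$ and $f_N$ be as in Theorem 2.1. For almost every $x\in\Omega$ and every $\varepsilon>0$,*

$$|f(x)-f_N(x)|=\mathcal O\big(n^{-\nu-1}(\log n)^{\nu+1+\varepsilon}\big),$$

*with a constant depending on $x$ and $\varepsilon$. Conversely, every sequence $g_N\in V_N$ satisfies*

$$\limsup_{N\to\infty}\,(n/\log n)^{\nu+1}|f(x)-g_N(x)|=\infty$$

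*at almost every $x\in\Omega$ at which some derivative of $f$ of order $\nu+1$ is nonzero.*

*Proof.* By (12) and the Borel–Cantelli lemma, almost every $x$ satisfies $q\|qx\|^d\ge c(x,\varepsilon)(\log2q)^{-1-\varepsilon}$ for all $q$. Distinguishing $q\le N^d$ from $q>N^d$, we get $\Delta_N(x)\gtrsim N^d(\log N)^{-1-\varepsilon}$. Now apply (6).

For the converse it suffices to consider a ball $B$ as in the preceding proof. For large $q$ put $\Psi(q)=(q\log q\,\log\log q)^{-1/d}$. Khintchine's theorem [5, Chapter VII] states that if $\Psi$ decreases and $\sum\Psi(q)^d=\infty$, then for almost every $x$ the inequality $\|qx\|<\Psi(q)$ has infinitely many solutions. Thus almost every $x\in B$ lies in infinitely many of the balls $B(\ell/q,\Psi(q)/q)\subset2B$. Enumerate these balls as $B_1,B_2,\dots$.

For a ball with denominator $q$, take $N=\lfloor(C_0\Psi(q))^{-1}\rfloor$. By (14), there is $U_i\subset B_i$ with $|U_i|\gtrsim|B_i|$ on which

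$$|f-g_N|\gtrsim(\Psi(q)/q)^{\nu+1}\asymp(n^{-1}\log n\,\log\log n)^{\nu+1}.$$

We finish with a density argument due to Cassels. A point in infinitely many $B_i$ cannot be a density point of $B\setminus\bigcup_{i\ge I}U_i$. This set is therefore null for every $I$, and almost every $x\in B$ lies in infinitely many $U_i$. ∎

*Remark* 2.1. For fixed small $\eta>0$, the order $n^{-\nu-1}$ in (10) is optimal even among all networks (1) with free knots. On a line, such a network has at most $n\,\#Z+1$ polynomial pieces. By (13) and Fubini's theorem, $|f-g|\gtrsim n^{-\nu-1}$ on half of $B$. This is the usual restriction to lines (cf. [16]).

*Remark* 2.2. The network $f_N$ discretizes a ridge representation of the type considered in [4]. An expansion of the error into aliasing terms is used for smooth activation functions in [2]. The influence of Diophantine properties on lattice sums with flat singularities is known from counting lattice points in polyhedra (see [18]). In (7) it takes a particularly concrete form: a term with $q\ne0$ consists of copies of the $F_\tau$, shrunk by the factor $\tau/(\tau+qN)$ and placed near $\ell/q$.

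## 3. ERROR BOUNDS FOR INTEGRAL REPRESENTATIONS

We now assume only (2). For $1\le p,r\le\infty$ and an integer $0\le m\le\kappa$, let

$$E_N:=\sup_{\|h\|_{L^p(P)}\le1}\ \inf_{g\in V_N}\|Kh-g\|_{W^{m,r}(\Omega)}.$$

Conjugate exponents are denoted by $p'$ and $r'$.

As in [3], the upper bound uses tensor product interpolation with respect to the parameter. We choose the interpolation cell, however, to be long and thin in the direction of that parameter. For most directions its projection onto $S^d$ is much smaller than the fill distance. Write $\hat v=v/|v|$.

LEMMA 3.1. *Fix $L\in\mathbb N$. There are measurable functions $Q:S^d\to\{1,2,4,\dots\}$ and $w_v:S^d\to\mathbb R$, for $v\in\mathbb Z^{d+1}$ with $0<|v|\le c_0N$, such that*

(i) *$\sum_v|w_v(\theta)|\lesssim1$, and $w_v(\theta)=0$ unless $|\hat v-\theta|\le\delta(\theta):=C_2/(NQ(\theta))$;*

(ii) *$\pi(\theta)=\sum_vw_v(\theta)\pi(\hat v)$ for every homogeneous polynomial $\pi$ of degree $L$;*

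(iii) *$|\{\theta:Q(\theta)=2^i\}|\lesssim2^{id}/N$, uniformly in $i\ge0$.*

*Proof.* For a small constant $\varepsilon>0$ consider the cylinders

$$D(\theta,Q):=\{t:|t^T\theta|\le\varepsilon N,\ |t-(t^T\theta)\theta|\le1/Q\}.$$

Let $Q(\theta)$ be the largest power of two for which the cylinder contains linearly independent integer vectors $v_0,\dots,v_d$. For $Q=1$ the unit vectors will do. A largest value exists because their determinant is $\mathcal O(NQ^{-d})$. We choose the first such tuple in a fixed enumeration, which ensures measurability.

Put $T=c_0N/2$ and write $T\theta=\sum y_iv_i$. Interpolate in the coordinates $y_i$ at the nodes

$$v=\sum_{i=0}^d(\lfloor y_i\rfloor+l_i)v_i,\qquad l_i\in\{0,\dots,L\}.$$

This gives $\pi(T\theta)=\sum_v\lambda_v\pi(v)$, with $\sum|\lambda_v|$ bounded in terms of $L$ and $d$. The nodes lie in $T\theta+(d+1)L\,D(\theta,Q(\theta))$. For small $\varepsilon$ they therefore satisfy $|v-T\theta|\le T/2$ and $|\hat v-\theta|\lesssim1/(NQ(\theta))$. Thus $w_v=\lambda_v(|v|/T)^L$ satisfies (i) and (ii).

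Mahler's transference theorem [6, Chapter VIII] states that the last successive minimum of a symmetric convex body in $\mathbb R^{d+1}$, multiplied by the first minimum of its polar, is at most $(d+1)!$. If $Q(\theta)=Q$, the last minimum of $D(\theta,2Q)$ exceeds one. Hence some $\ell\in\mathbb Z^{d+1}\setminus\{0\}$ satisfies

$$\varepsilon N|\ell^T\theta|+\frac{|\ell-(\ell^T\theta)\theta|}{2Q}\le(d+1)!.$$

In particular, $|\ell|\le CQ$ and $|\ell^T\theta|\le C/N$. Such $\theta$ form a set of measure $\lesssim\sum_{0<|\ell|\le CQ}(N|\ell|)^{-1}\lesssim Q^d/N$. ∎

The lower bounds use functions orthogonal to $W_N$. The next lemma allows us to start from nearly orthogonal ones.

LEMMA 3.2. *Let $B$ be a ball with $2B\subset\Omega$. There is $A_0$ with the following property. If $\psi\in L^\infty(\Omega)$ is supported in $B$ and $|\int\psi\rho_{v,j}|\le\eta$ for all generators of $W_N$, then some $\psi'\perp W_N$ satisfies $\|\psi-\psi'\|_{L^\infty(\Omega)}\lesssim N^{A_0}\eta$.*

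*Proof.* By the Hahn–Banach theorem, it suffices to show that $|\int\psi g|\lesssim N^{A_0}\eta$ for $g\in W_N$ with $\|g\|_{L^1(\Omega)}=1$. Choose one vector $v_H$ for each of the $\mathcal O(N^{d+1})$ hyperplanes $H=\{v^T\tilde x=0\}$ that occur, and write

$$g=\pi+\sum_H\sum_{j=0}^\nu c_{H,j}\rho_{v_H,j},\qquad\pi\in\Pi_\nu.$$

By integrality, two of these hyperplanes either are parallel at distance $\gtrsim N^{-2}$ or meet at an angle $\gtrsim N^{-2}$. Suppose that $H$ meets $B$, and let $\varrho=cN^{-d-3}$. The $\varrho$-neighborhood of any other hyperplane covers a part of $H\cap\frac32B$ of surface measure $\mathcal O(\varrho N^2)$. For small $c$, there is thus a ball of radius $\varrho$ centered on $H\cap\frac32B$ that meets no other hyperplane.

On the two halves of this ball, $g$ is given by polynomials with difference $\sum_jc_{H,j}(v_H^T\tilde x)^j$. Scaling and equivalence of norms on $\Pi_\nu$ bound each $c_{H,j}$ by a fixed power of $N$. Subtracting these terms for all $H$ that meet $B$ leaves a polynomial on $B$, whose norm is again bounded by a power of $N$. As $\Pi_\nu$ is spanned by a fixed finite set of generators, the assertion follows. ∎

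THEOREM 3.1. *Let $\mu:=\kappa-m$ and*

$$\gamma:=\min\Big\{\frac1{p'}+\frac dr,\ \ \frac d{p'}+\frac1r,\ \ \frac1{p'}+\frac d2,\ \ 1+\frac{d-1}{p'}\Big\}.\tag{15}$$

*Then, for every $\varepsilon>0$,*

$$N^{-\mu-\gamma-\varepsilon}\lesssim E_N\lesssim N^{-\mu-\gamma},$$

*and the upper bound is attained by a linear method. If $r\ge\max(2,p')$, then*

$$E_N\asymp N^{-\mu-\frac1{p'}-\frac dr}.\tag{16}$$

*Proof. Upper bound.* Insert (3) into (2) and use polar coordinates around each $(0,z)$. This gives

$$Kh=\sum_{j\in J}\int_{S^d}h_j(\theta)\rho_{\theta,j}\,d\theta,\qquad\|h_j\|_{L^p(S^d)}\lesssim\|h\|_{L^p(P)},$$

with $h_j$ linear in $h$. Put $s=\mu+(d+1)/2$ and apply Lemma 3.1 with $L\ge s$. Replacing $\rho_{\theta,j}$ by $\sum_vw_v(\theta)\rho_{\hat v,j}$ produces an element of $V_N$, by Lemma 2.1(i).

Fix $j\in J$ and a multiindex $|\alpha|\le m$. For $\theta=(a,b)$ set

$$G_x(\theta):=\partial_x^\alpha\rho_{\theta,j}(x)=\frac{j!}{(j-|\alpha|)!}\,a^\alpha(\theta^T\tilde x)_+^{j-|\alpha|},\qquad RG(\theta):=G(\theta)-\sum_vw_v(\theta)G(\hat v).$$

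We must estimate the operator $\mathcal T:L^p(S^d)\to L^r(\Omega)$ with kernel $RG_x(\theta)$.

Let $\operatorname{osc}(G;\theta,\delta)$ be the error of best uniform approximation to $G$ on the cap $\{y\in S^d:|y-\theta|\le\delta\}$ by homogeneous polynomials of degree $L$. Lemma 3.1 gives

$$|RG(\theta)|\lesssim\operatorname{osc}(G;\theta,\delta(\theta)).$$

After division by $(y^T\theta)^L$ and central projection onto the tangent plane at $\theta$, these polynomials become all polynomials of degree at most $L$ in $d$ variables. The usual local approximation estimates therefore apply.

If $|\theta^T\tilde x|>C/N$ with $C$ large, then $G_x$ is a polynomial with bounded coefficients on the cap, and Taylor's formula gives $|RG_x(\theta)|\lesssim N^{-L-1}$. Otherwise $|G_x|\lesssim N^{-\mu}$ on the cap. Hence

$$|RG_x(\theta)|\lesssim N^{-\mu}\big(\mathbf 1_{\{|\theta^T\tilde x|\le C/N\}}+N^{-1}\big).$$

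The bracket has integral $\mathcal O(N^{-1})$ in either variable, uniformly in the other. Thus

$$\|\mathcal T\|_{1\to\infty}\lesssim N^{-\mu},\qquad\|\mathcal T\|_{1\to1}+\|\mathcal T\|_{\infty\to\infty}\lesssim N^{-\mu-1}.\tag{17}$$

Next let $\psi\in L^2(\Omega)$ and $G=\int_\Omega\psi(x)G_x\,dx$. On spherical harmonics of degree $l\ge1$, convolution on $S^d$ with $(\theta^Ty)_+^i$ has eigenvalue $\mathcal O(l^{-i-(d+1)/2})$; see [1, Appendix D.2]. The substitution $y=\tilde x/|\tilde x|$ therefore shows that $\|G\|_{H^s(S^d)}\lesssim\|\psi\|_2$.

Since $s>d/2$, the Bramble–Hilbert lemma (see [7] for fractional orders) and Sobolev embedding bound $\operatorname{osc}(G;\theta,\delta)$ by a multiple of $\delta^{s-d/2}$ times the Sobolev–Slobodeckij norm of order $s$ on the cap. Squaring and integrating over $\theta$ gives, by Fubini's theorem,

$$\|\operatorname{osc}(G;\cdot,\delta)\|_{L^2(S^d)}\lesssim\delta^s\|\psi\|_2.$$

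Let $p\ge2$. We split $S^d$ according to the value of $Q$ and use Hölder's inequality and Lemma 3.1(iii) to obtain

$$\|RG\|_{p'}\lesssim\|\psi\|_2\sum_{i\ge0}\Big(\frac{2^{id}}N\Big)^{\frac12-\frac1p}(2^iN)^{-s}\lesssim N^{-\mu-\frac d2-\frac1{p'}}\|\psi\|_2.$$

As $RG=\mathcal T^*\psi$ and $\Omega$ is bounded,

$$\|\mathcal T\|_{p\to r}\lesssim N^{-\mu-\frac d2-\frac1{p'}},\qquad r\le2\le p.\tag{18}$$

In the coordinates $(1/p',1/r)$, this is the third expression in (15), on the square $[\frac12,1]^2$. Riesz–Thorin interpolation between (17) and (18) gives

- the first expression on the quadrilateral with vertices $(0,0)$, $(1,0)$, $(1,\frac12)$, $(\frac12,\frac12)$;
- the second on the triangle with vertices $(0,0)$, $(\frac12,\frac12)$, $(0,1)$;
- the fourth on the triangle with vertices $(0,1)$, $(\frac12,\frac12)$, $(\frac12,1)$.

The four regions cover $[0,1]^2$, which proves the upper bound.

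*Lower bounds.* For $\psi\in L^\infty(\Omega)$ put $H_\psi(a,b):=\int_\Omega\psi(x)(a^Tx+b)_+^\mu\,dx$, and let

$$\Sigma:=\Big\{(a,b):|a|=1,\ a_2\ge\frac1{2\sqrt d},\ |b|\le1+\sup_{x\in\Omega}|x|\Big\}.$$

Suppose that $\psi\perp W_N$. By Lemma 2.1(ii) and duality, the function

$$t\mapsto\int_\Omega\psi(x)\,\partial_{x_2}^m\sigma(t^T\tilde x)\,dx$$

has norm $\lesssim E_N\|\psi\|_{r'}$ in $L^{p'}(P)$. Choose $z$ with $\sigma_{z,\kappa}\ne0$, and set $t=(0,z)+\varrho(a,b)$ with $(a,b)\in\Sigma$ and $\varrho>0$ small. The double sum in (5) does not contribute, because $\psi\perp\Pi_\nu$. We obtain a polynomial in $\varrho$ of degree at most $\nu$, whose coefficient of $\varrho^\kappa$ is a fixed nonzero multiple of $a_2^mH_\psi(a,b)$. Equivalence of norms for polynomials yields

$$\|H_\psi\|_{L^{p'}(\Sigma)}\lesssim E_N\|\psi\|_{r'}.\tag{19}$$

Fix a rational point $x_0\in\Omega$ with denominator $q$, and put $\delta=(C_0qN)^{-1}$. Take a smooth radial $\psi_0\ne0$, supported in $\frac12<|y|<1$, with $\int\psi_0(y)|y|^i\,dy=0$ for $0\le i\le\nu$. By Lemma 2.1(iii), $\psi=\psi_0((\cdot-x_0)/\delta)$ is orthogonal to $W_N$. On $\Sigma$ we have

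$$H_\psi(a,b)=\delta^{d+\mu}\,\Gamma\Big(\frac{a^Tx_0+b}\delta\Big),\qquad\Gamma(u):=\int\psi_0(y)(y_1+u)_+^\mu\,dy.$$

Here $\Gamma\not\equiv0$, since $\Gamma^{(\mu+1)}$ is a nonzero multiple of the Radon transform of $\psi_0$. Thus (19) gives $\delta^{d+\mu+1/p'}\lesssim E_N\delta^{d/r'}$. This is the lower bound for the first expression in (15), without loss. That expression is the smallest when $r\ge\max(2,p')$, so (16) follows.

For the other three expressions we use waves whose directions avoid the grid. Let $\varepsilon'>0$, $\lambda=\lceil N^{1+\varepsilon'}\rceil$, and $\zeta=(2C_0N)^{-1}$. Consider the frequencies

$$\xi=(\zeta l,l,\xi_3,\dots,\xi_d),\qquad l,\xi_i\in\mathbb Z,\quad\lambda\le l\le2\lambda,\quad0\le\xi_i<\lambda\quad(i\ge3).$$

Their distance from $\mathbb Ra$ is at least $\zeta\lambda\gtrsim N^{\varepsilon'}$ whenever $a\in\mathbb Z^d$ and $|a|\le C_0N$. This is clear if $a_1=0$. Otherwise $|a_1-\zeta a_2|\ge\frac12$, and projection onto the first two coordinates gives distance at least $l/(2C_0N)$.

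Let $B$ be a ball centered at $x_0$ with $2B\subset\Omega$. Choose $0\le\varphi\in C_c^\infty(B)$ with $\varphi(x_0)>0$, and put $\psi_\xi(x)=\varphi(x)e^{i\xi^T(x-x_0)}$. A generator $\rho_{(a,b),j}$ of $W_N$ is constant in the direction of the component of $\xi$ orthogonal to $a$. Repeated integration by parts in that direction gives $\int\psi_\xi\rho_{(a,b),j}=\mathcal O(N^{-A})$ for every $A$. By Lemma 3.2, (19), and $E_N\lesssim1$, every sum $\psi=\sum\pm\psi_\xi$ over a set of these frequencies satisfies

$$\|H_\psi\|_{L^{p'}(\Sigma)}\lesssim E_N\|\psi\|_{r'}+N^{-A}\qquad\text{for every }A.\tag{20}$$

For a small constant $c$, define

$$\Sigma_\xi:=\{(a,b)\in\Sigma:|a-\xi/|\xi||\le c/\lambda,\ |a^Tx_0+b|\le c\}.$$

This set has measure $\asymp\lambda^{1-d}$. On it, integration by parts in the direction $a$ gives

$$H_{\psi_\xi}(a,b)=\mu!\Big(\frac i{\xi^Ta}\Big)^{\mu+1}\int_{a^Tx+b=0}\psi_\xi\,dS+\mathcal O(\lambda^{-\mu-2}).$$

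The phase of the integrand varies by $\mathcal O(c)$ on its support. Hence $|H_{\psi_\xi}|\gtrsim\lambda^{-\mu-1}$ on $\Sigma_\xi$. Where also $|a^Tx_0+b|\le c/\lambda$, the phase itself is $\mathcal O(c)$, and $\Re(i^{-\mu-1}H_{\psi_\xi})\gtrsim\lambda^{-\mu-1}$. We make three choices in (20).

(a) A single frequency gives $E_N\gtrsim\lambda^{-\mu-1-(d-1)/p'}$.

(b) Sum with positive signs over $\xi=l(\zeta,1,0,\dots,0)$, $\lambda\le l\le2\lambda$. Then $|H_\psi|\gtrsim\lambda^{-\mu}$ on a set of measure $\gtrsim\lambda^{-d}$. The usual bound for the Dirichlet kernel gives $\|\psi\|_{r'}\lesssim\lambda^{1/r}\log\lambda$. Hence $E_N\gtrsim\lambda^{-\mu-d/p'-1/r}/\log\lambda$.

(c) Sum with independent random signs over the $\lambda^{d-2}$ frequencies with $l=\lambda$. Their directions are $\gtrsim1/\lambda$ apart, so the union of the $\Sigma_\xi$ has measure $\gtrsim1/\lambda$. Consequently,

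$$\mathbb E\|H_\psi\|_{p'}\ge\big\|\max_\xi|H_{\psi_\xi}|\big\|_{p'}\gtrsim\lambda^{-\mu-1-1/p'}.$$

The Salem–Zygmund inequality [9, Chapter 6] gives $\mathbb E\|\psi\|_\infty\lesssim(\lambda^{d-2}\log\lambda)^{1/2}$. Taking expectations in (20), we find $E_N\gtrsim\lambda^{-\mu-1/p'-d/2}/\sqrt{\log\lambda}$.

As $\varepsilon'$ is arbitrary, the proof is complete. ∎

## 4. APPLICATIONS TO SIGMOIDAL AND RELU PERCEPTRONS

EXAMPLE 4.1. Let $\sigma(u)=\frac12((u+1)_+-(u-1)_+)$ be the ramp function, for which $\kappa=\nu=1$. For $h\in L^\infty(P)$, the rate $n^{-1/2-1/(d+1)}$ in $L^2(\Omega)$ was obtained in [3, Example 3.1] with knots depending on $f$. By (16), this is the exact rate of the fixed grid on the larger class $h\in L^2(P)$. For $h\in L^\infty(P)$ the grid does better:

$$E_N\asymp n^{-\frac12-\frac3{2(d+1)}}.$$

For every sufficiently smooth nonaffine $f$, the best uniform error is of order $n^{-2/(d+1)}$. Outside a set of any fixed small measure it is of order $n^{-2}$.

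EXAMPLE 4.2. Let $\sigma\in C^k$ vanish for $u\le-1$, equal one for $u\ge1$, and be a polynomial of degree $2k+1$ in between. Then $\kappa=k+1$ and $\nu=2k+1$. For $h\in L^2(P)$ and $k+1-m>(d+1)/2$, the bound in [3, Example 3.2] is $n^{-(k+1-m)/(d+1)}$. For all $m\le k+1$, the exact orders are

$$E_N\asymp n^{-\frac12-\frac{k+1-m}{d+1}}\quad\text{in }H^m(\Omega),\qquad E_N\asymp n^{-\frac{k+3/2-m}{d+1}}\quad\text{in }W^{m,\infty}(\Omega).$$

Whether the grid provides the factor $n^{-1/2}$ thus depends on the norm. For smooth $f$, the degree of $\sigma$ matters rather than its smoothness, and the rate almost everywhere is $n^{-2k-2}$ up to the logarithmic factor in Theorem 2.3.

EXAMPLE 4.3. For $\sigma(u)=u_+^\nu$ and $p\ge2$, we obtain in $L^2(\Omega)$

$$E_N\asymp N^{-\nu-\frac{d+1}2}\,N^{-(\frac12-\frac1p)}.$$

The first factor is the fill distance bound of [10], which contains the upper estimate for $p=2$. The second is the gain from Lemma 3.1(iii). By (11), the order reached at $p=\infty$ is not improved for any sufficiently smooth function outside $\Pi_\nu$.

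Our arguments use that the grid passes through the points $(0,z)$; shifted grids are not covered. Outside the range $r\ge\max(2,p')$, Theorem 3.1 determines the exponent but leaves a possible factor $N^{o(1)}$ undecided. In $L^2(\Omega)$ the grid remains somewhat less efficient than the knots of [10, 14], and the smoothness required in Section 2 grows with $d$. Under that assumption, however, it matches the order of the best free knots outside a set of arbitrarily small fixed measure.
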